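\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dO}{\partial\Omega}
\newcommand{\cO}{\overline{\Omega}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\mean}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title{\sc Fatigue-Free Components under Thermomechanical Loading: A Threshold at Poisson's Ratio $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
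\maketitle

\begin{abstract}
We ask whether a loaded component can have failure probability zero in the thermomechanical model of low cycle fatigue of Bittner and Gottschalk. For this, the thermal stress of a steady temperature field has to cancel the shear caused by the load at every point of the surface. For a freely rotating body we prove that some shape and some ambient temperature achieve this if and only if Poisson's ratio $\nu$ exceeds $1/3$. More precisely, the ratio of the largest von Mises stress on the surface to the mean kinetic energy density has infimum $(1-3\nu)_+/(2-2\nu)$ over all shapes and all ambient temperatures, and the infimum is attained exactly for $\nu>1/3$. The minimizers include explicit ellipsoids. No fatigue-free rotor is hollow or isothermal. A prolate spheroid is the only one with axial symmetry, and among all shapes it needs the least axial curvature of the temperature. For pressure loads we show that balls are the only smooth bodies on which every balanced pressure can be compensated by heating. These results give global solutions of the optimal reliability problem in closed form and, below the threshold, lower bounds for the failure probability.
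\end{abstract}

\section{Introduction}

In the probabilistic approach to low cycle fatigue (LCF) of Gottschalk and Schmitz \cite{GS}, cracks are the points of a Poisson process on the surface of a component. Their intensity is an increasing function of the von Mises stress $\sigma_v$. Bittner and Gottschalk \cite{BG} coupled this model to steady heat conduction with convective boundary conditions, having in mind the centrifugal loads and gas pressures of a turbine. They proved that the failure probability attains its minimum on compact families of smooth shapes.

Their argument does not tell how small the minimum is, and the coupling makes this a real question. Thermal stress is usually counted as additional damage, but it can also oppose the mechanical stress. We ask whether it can do so completely: \emph{can a component carry a load and have failure probability zero?} On a traction-free surface, three stress components would have to vanish. The designer controls only two functions, the position of the surface and the ambient temperature. The problem is thus overdetermined.

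For a freely rotating component the answer turns out to depend on the material, through Poisson's ratio $\nu$ alone. If $\En(\Omega)$ denotes the kinetic energy per unit volume, our main result is
\begin{equation}\label{eq:intro}
\inf\ \frac{\max_{\dO}\sigma_v}{\En(\Omega)}=\frac{(1-3\nu)_+}{2(1-\nu)} .
\end{equation}
The infimum runs over all shapes, of any topology, and all ambient temperatures. It is attained if and only if $\nu>1/3$. In that case a prolate spheroid with axis ratio $\sqrt{(1-\nu)/(3\nu-1)}$, warm at the equator and cold at the poles, has no stress at all on its surface. The threshold lies within the range of the common structural metals.

We also prove rigidity statements for such rotors, and we treat gas pressure, where the answer singles out the ball. In contrast to \cite{BG}, our components are not clamped: the loads are balanced and no support takes part in carrying them.

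Work on the LCF functional since \cite{BG} has dealt with shape calculus in H\"older spaces \cite{Bi} and the computation of shape gradients \cite{GSa}. Peak stresses and thermoelastic designs are optimized by shape derivatives in \cite{BS,DHK}. We know of no earlier explicit global minimizer for a rotating component, and of no lower bound for its surface stress that is sharp over all shapes and steady temperatures. In classical elasticity, the closest work is Goldberg's solution for the isothermal rotating ellipsoid \cite{Go}, which includes a spheroid in a state of plane stress. We shall see that an isothermal rotor never has a stress-free surface. That the largest stress need not occur on the surface goes back to P\'olya \cite{Po}. Signorini's bounds by the mean stress \cite{Gu}, and the optimal bounds of Chen and Lipton for thermoelastic composites \cite{CL}, concern the stress in the volume and so do not control a surface functional.

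Our tools are classical. The equation for the trace of the stress has been used to bound stress concentrations, notably by Wheeler \cite{Wh}. We combine it with the mean stress theorem and with the comparison of torsional rigidity and moment of inertia \cite{DW}. The rows of the stress field in our ellipsoids are the quadratic fields of E.~and F.~Cosserat \cite{Co}. The characterization of the ball uses Weinberger's auxiliary function \cite{We}, integrated against the torsion function as in \cite{PS}.

Section \ref{sec:model} fixes the model. In Section \ref{sec:stress} we find a surface average of the stress that no heating can change. Section \ref{sec:rotors} contains the lower bound, the ellipsoids and the proof of sharpness, and Section \ref{sec:rigid} the rigidity results. Pressure loads are treated in Section \ref{sec:pressure}. Section \ref{sec:opt} states the main theorem and its consequences for optimal reliability, and Section \ref{sec:outlook} lists what remains open. Results from the literature are stated in the appendix.

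\section{Failure Probabilities and Fatigue-Free States}\label{sec:model}

\subsection{The Thermomechanical State Equation}

A \emph{component} is a bounded connected open set $\Omega\subset\R^3$ with boundary of class $C^{4,\alpha}$, $0<\alpha<1$, and outward normal $n$. We write
\[
x'=(x_1,x_2,0),\qquad r=|x'|,\qquad P=\diag(1,1,0),
\]
and $\nabla',\Delta'$ for the gradient and Laplacian in $(x_1,x_2)$. The material has Lam\'e constants $\lambda,\mu>0$, Young's modulus $E$, thermal expansion coefficient $\rho>0$ and conductivity $k>0$. We set
\[
\nu=\frac{\lambda}{2(\lambda+\mu)}\in\Bigl(0,\frac12\Bigr),\qquad
\kappa=\frac{1+\nu}{1-\nu},\qquad
c_\nu=1-\frac\kappa2=\frac{1-3\nu}{2(1-\nu)} .
\]
Let $e(u)=\sym\nabla u$ and $\CC e=\lambda(\tr e)I+2\mu e$. The state equation of \cite{BG} without a clamped boundary part is
\begin{equation}\label{eq:state}
\begin{aligned}
\Delta T&=0 &&\text{in }\Omega, &\qquad k\,\partial_nT&=\eta(T_e-T)&&\text{on }\dO,\\
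\Div\sigma+f&=0&&\text{in }\Omega, & \sigma n&=g&&\text{on }\dO,
\end{aligned}
\end{equation}
where $\sigma=\CC\bigl(e(u)-\rho(T-T_0)I\bigr)$ and $T_0$ is a constant. The heat transfer coefficient $\eta>0$ and the ambient temperature $T_e$ are of class $C^{1,\alpha}$. The loads are
\[
f=w\,x',\qquad g=-p\,n .
\]
Here $w\ge0$ is the mass density times the squared angular velocity about the $x_3$-axis, and $p\in C^{2,\alpha}(\dO)$ is a pressure. We assume that the loads are \emph{balanced}, that is, their total force and torque vanish.

By elliptic theory \cite{ADN,GT}, there is a solution $T\in C^{2,\alpha}(\cO)$, $u\in C^{3,\alpha}(\cO)$, unique up to an infinitesimal rigid motion in $u$. We call it a \emph{state}. Every harmonic $T\in C^{2,\alpha}(\cO)$ occurs in a state, for any given $\eta$, namely with
\begin{equation}\label{eq:Te}
T_e=T+\frac k\eta\,\partial_nT\quad\text{on }\dO .
\end{equation}
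Choosing an ambient temperature is therefore the same as choosing a harmonic function.

\begin{defn}[Rotor]
A component is a \emph{rotor} if it is loaded with $w>0$ and $p=0$. Balance then means $\int_\Omega x'\,dx=\int_\Omega x_3x'\,dx=0$. Its mean kinetic energy density is
\[
\En(\Omega)=\frac{w}{2|\Omega|}\int_\Omega r^2\,dx .
\]
\end{defn}

\subsection{The Objective Functional}

The von Mises stress is $\sigma_v=\sqrt{3/2}\,\bigl|\sigma-\frac13(\tr\sigma)I\bigr|$. In the local Weibull model of \cite[Section 2]{BG}, the probability of a crack within $t$ load cycles is $1-\exp(-t^m\J)$, where
\begin{equation}\label{eq:J}
\J=\int_{\dO}e^{mQ(T-T_0)}\,\Lambda(\sigma_v)\,dA .
\end{equation}
Here $m\geq 1$ is the Weibull shape parameter and $Q\ge0$ the Arrhenius constant. Moreover $\Lambda=\mathcal N_{sur}^{-m}$, where $\mathcal N_{sur}$ is the life obtained from the Neuber, Ramberg--Osgood and Coffin--Manson--Basquin relations. We use only that $\Lambda$ is continuous and strictly increasing on $[0,\infty)$, with $\Lambda(0)=0$. In particular, there is no fatigue limit.

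A minimizer of $\J$ minimizes the failure probability and the hazard rate at all times. It thus solves each of the three optimal reliability problems of \cite{BG}.

\begin{defn}[Fatigue-Free State]
A state is \emph{fatigue-free} if $\J=0$ or, equivalently, if $\sigma_v=0$ on $\dO$. A loaded component is fatigue-free if it has such a state for some ambient temperature.
\end{defn}

Put $s=\tr\sigma$. At a boundary point, $\sigma+pI$ annihilates $n$. If $s_1,s_2$ are its other eigenvalues, then $\sigma_v^2=\frac14(s_1+s_2)^2+\frac34(s_1-s_2)^2$. Hence, on $\dO$,
\begin{equation}\label{eq:vm}
\sigma_v\ge\tfrac12|s+3p|,\qquad\text{and}\qquad \sigma_v=0\iff\sigma=-pI .
\end{equation}

\section{The Stress Formulation and a Thermal Invariant}\label{sec:stress}

With $\vartheta=E\rho(T-T_0)$, the material law reads
\begin{equation}\label{eq:hooke}
E\,e(u)=(1+\nu)\sigma+(\vartheta-\nu s)I .
\end{equation}
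The following form of the Beltrami--Michell equations eliminates both $u$ and $T$.

\begin{lem}[Attainable Stresses]\label{lem:BM}\
\begin{itemize}
\item[(i)] The stress of every state is real analytic in $\Omega$ and satisfies
\begin{equation}\label{eq:BM}
\Div\sigma=-wx',\qquad \Delta s=-2\kappa w,\qquad \Delta\sigma=\nabla^2\Psi,
\end{equation}
where
\begin{equation}\label{eq:Psi}
\Psi=-\frac{s+\vartheta}{1+\nu}-w\Bigl(r^2+\frac{\nu}{1-\nu}|x|^2\Bigr).
\end{equation}
\item[(ii)] Let $\sigma$ be a symmetric matrix field on $\R^3$, polynomial of degree at most two, that satisfies the first two equations in \eqref{eq:BM}. Choose a quadratic polynomial $\Psi$ satisfying the third, and define $\vartheta$ by \eqref{eq:Psi}. Then $\vartheta$ is harmonic, and \eqref{eq:hooke} holds for some polynomial $u$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal R(e)=\Delta e+\nabla^2\tr e-2\sym\nabla\Div e$ be the compatibility operator of Lemma \ref{lem:SV}. For scalar $\phi$ we have $\mathcal R(\phi I)=\Delta\phi\,I+\nabla^2\phi$. If $\Div\sigma=-wx'$, then $\mathcal R$ maps the right hand side of \eqref{eq:hooke} to
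\begin{equation}\label{eq:R}
(1+\nu)(\Delta\sigma+2wP)+\nabla^2(s+\vartheta)+(\Delta\vartheta-\nu\Delta s)I .
\end{equation}

(i) A state is smooth in $\Omega$, with $\Delta\vartheta=0$, and \eqref{eq:R} vanishes. Taking the trace gives $2(1-\nu)\Delta s+4(1+\nu)w=0$, which is the second equation. Inserting it into \eqref{eq:R} gives the third. As $\Delta\Psi=\Delta s$ is constant, $\sigma$ is biharmonic and hence analytic.

(ii) From $\Delta\Psi=\Delta s=-2\kappa w$ we get
\[
\Delta\vartheta=2\kappa w-(1+\nu)w\Bigl(-2\kappa+4+\frac{6\nu}{1-\nu}\Bigr)=0 .
\]
Thus \eqref{eq:R} vanishes, and Lemma \ref{lem:SV} provides $u$.
\end{proof}

Let $\tau\in C^{4,\alpha}(\cO)$ be the torsion function: $-\Delta\tau=1$ in $\Omega$ and $\tau=0$ on $\dO$. It is positive in $\Omega$, and $\int_\Omega|\nabla\tau|^2=\int_\Omega\tau$. For $\phi\in C^2(\cO)$, Green's formula gives
\begin{equation}\label{eq:green}
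\int_{\dO}\phi\,|\nabla\tau|\,dA=\int_\Omega(\phi+\tau\Delta\phi)\,dx .
\end{equation}
Taking $\phi=1$ shows that
\[
\mean\phi=\frac1{|\Omega|}\int_{\dO}\phi\,|\nabla\tau|\,dA
\]
is the average with respect to a probability measure on the surface.

\begin{lem}[Thermal Invariant]\label{lem:inv}
The average $\mean s$ does not depend on the temperature. For every state,
\[
|\Omega|\,\mean s=w\int_\Omega(r^2-2\kappa\tau)\,dx-\int_{\dO}p\;x\cdot n\,dA .
\]
\end{lem}

\begin{proof}
Integration of $\Div(\sigma x)=s-wr^2$ gives the mean stress formula
\begin{equation}\label{eq:virial}
\int_\Omega s\,dx=w\int_\Omega r^2\,dx-\int_{\dO}p\;x\cdot n\,dA .
\end{equation}
Now apply \eqref{eq:green} to $s$ and use $\Delta s=-2\kappa w$.
\end{proof}

\section{Sharp Estimates for the Surface Stress of Rotors}\label{sec:rotors}

\subsection{A Lower Bound for All Shapes}

\begin{prop}\label{prop:lower}
Every state of a rotor satisfies
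\[
\mean{\sigma_v}\ \ge\ \tfrac12\mean s\ =\ c_\nu\,\En(\Omega)+\frac{\kappa w}{|\Omega|}\int_\Omega\bigl|\nabla\tau+\tfrac12x'\bigr|^2dx\ >\ c_\nu\,\En(\Omega).
\]
In particular, no rotor is fatigue-free if $\nu\le1/3$.
\end{prop}

\begin{proof}
The first inequality is \eqref{eq:vm}. Since $\int_\Omega x'\cdot\nabla\tau=-2\int_\Omega\tau$, we have
\[
\int_\Omega\bigl|\nabla\tau+\tfrac12x'\bigr|^2dx=\frac14\int_\Omega r^2\,dx-\int_\Omega\tau\,dx .
\]
Using this to eliminate $\int_\Omega\tau$ from Lemma \ref{lem:inv} gives the equality. The integral is positive because $\partial_3\tau$ does not vanish identically.
\end{proof}

\subsection{Fatigue-Free Ellipsoids}

\begin{prop}\label{prop:ell}
Let $q=1-\sum_{i=1}^3x_i^2/a_i^2$, and suppose that
\begin{equation}\label{eq:axes}
\Bigl(\frac{a_1}{a_2}-\frac{a_2}{a_1}\Bigr)^2+\frac{a_1^2+a_2^2}{a_3^2}=\frac{2(3\nu-1)}{1-\nu}.
\end{equation}
Then the rotor $\{q>0\}$ has a fatigue-free state in which $T$ is a quadratic polynomial and
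\begin{equation}\label{eq:ellstress}
\sigma=\frac w2\,q\,\diag(a_1^2,a_2^2,0).
\end{equation}
For every $\nu>1/3$ this includes the spheroids, of any size, and the temperature given by
\begin{equation}\label{eq:spheroid}
a_1=a_2=a_3\sqrt{\frac{3\nu-1}{1-\nu}},\qquad T^*=T_0+\frac{(1-\nu)w}{2E\rho}\,(r^2-2x_3^2).
\end{equation}
\end{prop}

\begin{proof}
The field \eqref{eq:ellstress} vanishes on the boundary and satisfies $\Div\sigma=-wx'$. Moreover
\[
-\frac{\Delta s}{w}=(a_1^2+a_2^2)\sum_{i=1}^3a_i^{-2}=4+\Bigl(\frac{a_1}{a_2}-\frac{a_2}{a_1}\Bigr)^2+\frac{a_1^2+a_2^2}{a_3^2}.
\]
The right hand side of \eqref{eq:axes} is $2\kappa-4$. So \eqref{eq:axes} is equivalent to $\Delta s=-2\kappa w$, and Lemma \ref{lem:BM}(ii) applies.

For the spheroid, $s=w\bigl(a_1^2-r^2-(\kappa-2)x_3^2\bigr)$, and we can take $\Psi=-\kappa wr^2/2$. Then \eqref{eq:Psi} gives $\vartheta=\frac12(1-\nu)w(r^2-2x_3^2)-wa_1^2$. The additive constant has no effect on the stress.
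\end{proof}

The load is carried by the interior: at the centre of the spheroid, $\sigma_v=wa_1^2/2$.

\subsection{Sharpness below the Threshold}

Near equality in Proposition \ref{prop:lower} requires $\nabla\tau\approx-x'/2$ and two nearly equal principal stresses on the surface. A long circular cylinder has the first property, and heating can produce the second. It remains to close the cylinder without raising the stress at its ends.

\begin{prop}\label{prop:sharp}
Let $\nu\le1/3$. There are smooth rotors $\Omega_R$, $R\ge2$, and a harmonic polynomial $T$ such that the corresponding states satisfy
\[
\lim_{R\to\infty}\frac{\max_{\dO_R}\sigma_v}{\En(\Omega_R)}=c_\nu .
\]
\end{prop}

\begin{proof}
By linearity we may take $w=1$. Constants $C$ do not depend on $R$.

\emph{Step 1: the cylinder.} Let $\beta=c_\nu/4\ge0$. For $H\in\R$ put
\[
\sigma^H=\Bigl(\frac{1-\beta}2(H-r^2)+\beta r^2\Bigr)P-\beta\,x'\otimes x'+\beta(2r^2-H)\,e_3\otimes e_3 .
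\]
Then $\Div\sigma^H=-x'$ and $\Delta\tr\sigma^H=16\beta-4=-2\kappa$. On $r^2=H$ the eigenvalues of $\sigma^H$ are $0,\beta H,\beta H$, so its von Mises stress there is $\beta H$.

By Lemma \ref{lem:BM}(ii), $\sigma^0$ is the stress of a polynomial displacement $u^0$ and a harmonic polynomial $T$. We keep this $T$. Note that $\sigma^H=\sigma^0+H\,\CC\diag(\epsilon_1,\epsilon_1,\epsilon_3)$ for two constants $\epsilon_1,\epsilon_3$.

\emph{Step 2: variable radius.} Let $h=h(x_3)$ be smooth, and suppose that $\{h>0\}$ is a bounded interval whose endpoints are simple zeros. Then $\Omega=\{r^2<h(x_3)\}$ is a smooth rotor. Write $\dot h=\partial_3h$ and $B=x'\otimes e_3+e_3\otimes x'$, and define
\[
\hat\sigma=\sigma^{h}+\frac\beta2\,\dot h\,B+\frac\beta4\bigl(\dot h^2+\ddot h\,(h-r^2)\bigr)P,\qquad
\hat u=u^0+\epsilon_1h\,x'+\epsilon_3\,e_3\int_0^{x_3}h .
\]
The horizontal part of $\Div\hat\sigma$ is $-x'+\frac\beta2\ddot hx'-\frac\beta2\ddot hx'=-x'$. The vertical part is $-\beta\dot h+\beta\dot h=0$. On $r^2=h$, the vector $2x'-\dot he_3$ is normal to the boundary, and
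\[
\hat\sigma\,(2x'-\dot he_3)=-\beta\dot hr^2e_3+\Bigl(\beta\dot hr^2e_3-\frac\beta2\dot h^2x'\Bigr)+\frac\beta2\dot h^2x'=0 .
\]
So $\hat\sigma$ is in exact equilibrium with the loads. The stress generated by $(\hat u,T)$ is $\sigma^h+\mu\epsilon_1\dot hB=\hat\sigma-Z$, where
\[
Z=\Bigl(\frac\beta2-\mu\epsilon_1\Bigr)\dot h\,B+\frac\beta4\bigl(\dot h^2+\ddot h\,(h-r^2)\bigr)P .
\]
Let $u,\sigma$ belong to the true state with temperature $T$, and set $v=u-\hat u$. Then
\begin{equation}\label{eq:error}
\sigma-\hat\sigma=\CC e(v)-Z,
\end{equation}
and this field has zero divergence and zero traction.

\emph{Step 3: the profile.} Fix a smooth $\zeta:[0,1]\to[0,1]$ that equals $1$ near $0$ and $0$ near $1$. Fix also a smooth nonincreasing $h_0$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and has a simple zero at $2$. Let $\Omega_R$ be given by the even function $h$ with
\[
h(y)=\begin{cases}
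R^2,&0\le y\le R^9,\\
1+(R^2-1)\,\zeta\bigl((y-R^9)/R^8\bigr),&R^9\le y\le R^9+R^8,\\
h_0(y-R^9-R^8),&y\ge R^9+R^8 .
\end{cases}
\]
The two end caps are congruent to a fixed cap. Between them the radius $\sqrt h$ is at least $1$, and its derivatives of orders one to four are bounded uniformly in $R$. Hence the $\Omega_R$ are uniformly $C^4$ in the sense of Lemma \ref{lem:local}.

On the central cylinder, $Z=0$. On the caps, $Z$ and its derivatives are bounded independently of $R$. The transition zones have volume at most $2\pi R^{10}$. There $|\partial_3^jh|\le CR^{2-8j}$ for $1\le j\le4$, so $Z$ and its first two derivatives are $O(R^{-5})$. Therefore
\[
\|Z\|_{L^2(\Omega_R)}+\|Z\|_{C^2(\cO_R)}\le C,\qquad\text{and likewise}\qquad|\hat\sigma-\sigma^h|\le C .
\]
By Lemma \ref{lem:local} and \eqref{eq:error}, $|\sigma-\sigma^h|\le C$ on $\cO_R$. Step 1 now gives $\max_{\dO_R}\sigma_v\le\beta R^2+C$. On the other hand, with integrals over $\{h>0\}$,
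\[
\En(\Omega_R)=\frac{\int h^2}{4\int h}=\frac{R^2}4\,(1+o(1)).
\]
The upper limit of the quotient is thus at most $4\beta=c_\nu$. Proposition \ref{prop:lower} gives the lower limit.
\end{proof}

\section{Rigidity of Fatigue-Free Rotors}\label{sec:rigid}

By \eqref{eq:BM}, each row of $\sigma$ solves a Stokes system. In a fatigue-free state of a rotor it also vanishes on the boundary, by \eqref{eq:vm}. We use the usual uniqueness argument: for $V\in C^2(\cO;\R^3)$ and $\pi\in C^1(\cO)$,
\begin{equation}\label{eq:stokes}
\Delta V=\nabla\pi,\quad\Div V=0,\quad V|_{\dO}=0\quad\Longrightarrow\quad V=0,
\end{equation}
since $\int_\Omega|\nabla V|^2=-\int_\Omega V\cdot\nabla\pi=0$. In the proofs of this section, $w=1$.

\begin{lem}[Plane Stress]\label{lem:plane}
In a fatigue-free state of a rotor, $\sigma e_3=0$, $s=2\kappa w\tau$, and $\partial_3\Psi$ is constant. The stress is determined by $\Omega$ and $w$, and the temperature is determined up to an affine function.
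\end{lem}

\begin{proof}
Apply \eqref{eq:stokes} to $V=\sigma e_3$ and $\pi=\partial_3\Psi$. This gives $\sigma e_3=0$ and then $\nabla\partial_3\Psi=0$. The function $s-2\kappa\tau$ is harmonic and vanishes on $\dO$, so it is zero. For two fatigue-free states, \eqref{eq:stokes} applies to every row of the difference of the stresses. So the stresses agree, and by \eqref{eq:BM} and \eqref{eq:Psi} the Hessians of $\vartheta$ agree.
\end{proof}

\begin{lem}[Absence of Cavities]\label{lem:cavity}
If $\Omega$ is a fatigue-free rotor, then $\Omega$ meets the axis of rotation, and $\R^3\setminus\cO$ has no bounded component.
\end{lem}

\begin{proof}
Let $S=-\partial_n\sigma\in C^1(\dO)$. As $\sigma$ vanishes on $\dO$, we have $\Div\sigma=-Sn$ there. With Lemma \ref{lem:plane} this gives
\[
Sn=x',\qquad Se_3=0,\qquad\tr S=2\kappa|\nabla\tau|\ge0\qquad\text{on }\dO .
\]
Consider a boundary point with $n=\pm e_3$. There $x'=0$. In particular the highest point of $\cO$ is on the axis, and the points just below it belong to $\Omega$.

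At any point with $n=\pm e_3$, differentiate $Sn=x'$ in a tangential, hence horizontal, direction $\xi$. Since $(\partial_\xi S)n=\pm\partial_\xi(Se_3)=0$, we obtain $S\,\partial_\xi n=\xi$. So the map $\xi\mapsto\partial_\xi n$ is invertible on the horizontal plane, and its inverse has nonnegative trace.

Suppose that $\R^3\setminus\cO$ has a bounded component. Near a highest point of its closure, $\Omega=\{x_3>\varphi(x_1,x_2)\}$, where $\varphi$ has a local maximum. At that point $n=-e_3$ and $\partial_\xi n=(\nabla^2\varphi)\xi$. The matrix $\nabla^2\varphi$ is negative semidefinite and invertible, so its inverse has negative trace. This is a contradiction.
\end{proof}

Below, shapes are identified if they differ by a rotation about the axis or a translation along it.

\begin{thm}[Rigidity]\label{thm:rigid}
Consider a fatigue-free state of a rotor $\Omega$.
\begin{itemize}
\item[(i)] The temperature satisfies
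\[
\frac{\int_\Omega\tau\,(-\partial_3^2T)\,dx}{\int_\Omega\tau\,dx}\ \ge\ \frac{2(1-\nu)w}{E\rho},
\]
with equality if and only if $\Omega$ is a spheroid \eqref{eq:spheroid}. In particular, $T$ is not affine.
\item[(ii)] If $\Omega$ is invariant under rotations about the axis, it is a spheroid \eqref{eq:spheroid}.
\item[(iii)] If $T$ is a quadratic polynomial, or if $\Omega$ is an ellipsoid in any position, then $\Omega$ is one of the ellipsoids of Proposition \ref{prop:ell}.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition \ref{prop:lower}, $\kappa>2$. By Lemma \ref{lem:plane}, $s$ is positive in $\Omega$ and zero on $\dO$. So whenever $s$ is a polynomial, $\Omega$ is a connected component of $\{s>0\}$.

(i) From $\partial_3^2\Psi=0$ and \eqref{eq:Psi} we get $\partial_3^2(s+\vartheta)=-2\nu\kappa$. Hence
\[
\Delta's=-2\kappa-\partial_3^2s=\partial_3^2\vartheta-2(1+\nu).
\]
By \eqref{eq:virial}, $\int_\Omega r^2=\int_\Omega s$. Integration by parts now yields
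\[
\int_\Omega|\nabla's+2x'|^2dx=\int_\Omega(-s\Delta's-8s+4r^2)\,dx=\int_\Omega s\,\bigl(-\partial_3^2\vartheta-2(1-\nu)\bigr)dx .
\]
As $s=2\kappa\tau$, this proves the inequality. Equality holds exactly if $\nabla's=-2x'$, which is true for the spheroid. Conversely, if $\nabla's=-2x'$, then $\partial_3^2s=4-2\kappa$ and $s=s_0-r^2-(\kappa-2)(x_3-y_0)^2$ with constants $s_0,y_0$. So $\Omega$ is a spheroid \eqref{eq:spheroid}.

For the remaining parts, put $z=x_1+ix_2$ and $D=\sigma_{11}-\sigma_{22}+2i\sigma_{12}$. Since $\sigma e_3=0$, the stress is determined by $s$ and $D$, and the equilibrium equation becomes
\begin{equation}\label{eq:complex}
s_{\bar z}+D_z=-z .
\end{equation}
We apply $\Delta$ to \eqref{eq:complex}, and we use $\partial_3\Delta\sigma=\nabla^2\partial_3\Psi=0$. This gives
\begin{equation}\label{eq:DD}
\partial_z\Delta D=0,\qquad\partial_3\Delta D=0 .
\end{equation}

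(ii) Rotating a fatigue-free state gives another one. By uniqueness of the stress, $D(e^{i\theta}z,x_3)=e^{2i\theta}D(z,x_3)$, and $\Delta D$ transforms in the same way. By Lemma \ref{lem:cavity}, $\Omega$ contains a point of the axis. Near this point, \eqref{eq:DD} shows that $\Delta D$ is a power series in $\bar z$. No power $\bar z^j$ with $j\ge0$ transforms with the factor $e^{2i\theta}$. So $\Delta D$ vanishes near that point, and throughout $\Omega$ by analyticity. Since $D=0$ on $\dO$, we get $D=0$. Now \eqref{eq:complex} says $\nabla's=-2x'$, which is the equality case of (i).

(iii) In both cases $\partial_3s$ is affine. In the first this follows from \eqref{eq:Psi}, because $\partial_3\Psi$ is constant. In the second, $\tau$ is a quadratic polynomial.

By \eqref{eq:complex}, $\partial_z\partial_3D$ is then constant. So $\Delta'\partial_3D=0$, and \eqref{eq:DD} gives $\partial_3^3D=0$. On each maximal vertical segment in $\Omega$, the functions $s>0$ and $D$ are therefore polynomials of degree at most two that vanish at both ends. It follows that the constant $\partial_3^2s$ is negative and that
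\[
D=\gamma s,\qquad\text{where }\ \gamma=\partial_3^2D/\partial_3^2s\ \text{ satisfies }\ \gamma_z=\partial_3\gamma=0 .
\]
Equation \eqref{eq:complex} and its $z$-derivative become
\begin{equation}\label{eq:beltrami}
s_{\bar z}+\gamma s_z=-z,\qquad s_{z\bar z}+\gamma s_{zz}=-1 .
\end{equation}
Since $s_{z\bar z}=\frac14(\Delta s-\partial_3^2s)$ is constant, the $\bar z$-derivative of the second equation is $\gamma_{\bar z}s_{zz}=0$. By analyticity, $\gamma$ is constant or $s_{zz}\equiv0$.

Suppose that $s_{zz}\equiv0$. Then $s_{z\bar z}=-1$. At a maximum point of $s$, \eqref{eq:beltrami} gives $z=0$. On a small horizontal disc about this point we thus have $s_{\bar z}=-z$ and $s_z=-\bar z$, so that $\gamma\bar z=0$. As $\partial_3\gamma=0$, the function $\gamma$ vanishes on an open set and hence everywhere.

So $\gamma$ is constant in either case. This means $\sigma=sM$ for a constant symmetric matrix $M$ with $Me_3=0$. The equation $M\nabla's=-x'$ shows that $M$ is invertible on the horizontal plane, and that
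\[
s=s_0-\tfrac12\,x'\cdot M^{-1}x'+\tfrac12(\partial_3^2s)(x_3-y_0)^2 .
\]
As $s$ has an interior maximum, $M$ is positive definite on that plane. After a rotation and a translation, $s=s_0q$ and $M=\diag(a_1^2,a_2^2,0)/(2s_0)$ for some $a_1,a_2,a_3>0$. Thus $\sigma$ is the field \eqref{eq:ellstress}, and $\Delta s=-2\kappa$ is \eqref{eq:axes}.
\end{proof}

\section{Pressure Loads and a Characterization of the Ball}\label{sec:pressure}

Now let $w=0$. If also $p=0$, then \eqref{eq:stokes} shows that a fatigue-free state has $\sigma\equiv0$. A purely thermal stress is therefore always visible on the surface. This changes when a pressure acts as well.

\begin{thm}[Compensation of Pressure]\label{thm:ball}
Let $w=0$ and $\nu\in(0,\frac12)$.
\begin{itemize}
\item[(i)] A ball is fatigue-free under every balanced pressure $p\in C^\infty(\dO)$.
\item[(ii)] On every component the pressure $p=|\nabla\tau|^2$ is balanced. Under this pressure, and for every temperature,
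\[
\mean{\sigma_v}\ \ge\ \frac3{|\Omega|}\int_\Omega\tau\,\bigl|\nabla^2\tau+\tfrac13I\bigr|^2dx .
\]
The right hand side is positive unless $\Omega$ is a ball.
\end{itemize}
Hence balls are the only smooth components that are fatigue-free under every smooth balanced pressure.
\end{thm}

\begin{proof}
(i) By scaling and translation, let $\Omega$ be the unit ball. Let $\phi\in C^\infty(\cO)$ be the harmonic extension of $-p$. Balance and the mean value property give $|\Omega|\nabla\phi(0)=-\int_{\dO}p\,n\,dA=0$. By Taylor's formula,
\[
\chi(x)=\int_0^1\frac{\phi(tx)-\phi(0)}{t^2}\,dt
\]
is therefore smooth on $\cO$. Its Hessian is $\int_0^1(\nabla^2\phi)(tx)\,dt$, so $\chi$ is harmonic and $(\nabla^2\chi)x=\nabla\phi$. Define
\[
\sigma=\phi I+\frac{1-|x|^2}2\,\nabla^2\chi,\qquad\vartheta=(1+\nu)\chi-(1-2\nu)\phi,
\]
\[
u=\frac{1+\nu}{2E}\bigl((1-|x|^2)\nabla\chi+2\chi\,x\bigr).
\]
Both sides of \eqref{eq:hooke} equal $\frac12(1+\nu)\bigl((1-|x|^2)\nabla^2\chi+2\chi I\bigr)$. Furthermore, $\vartheta$ is harmonic, $\Div\sigma=\nabla\phi-(\nabla^2\chi)x=0$, and $\sigma=-pI$ on $\dO$. This is a fatigue-free state.

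(ii) For a smooth vector field $X$, integration of the divergence of $(X\cdot\nabla\tau)\nabla\tau+(\tau-\frac12|\nabla\tau|^2)X$ gives the Rellich identity
\[
\frac12\int_{\dO}|\nabla\tau|^2X\cdot n\,dA=\int_\Omega\Bigl(\nabla\tau\cdot(\nabla X)\nabla\tau+\bigl(\tau-\tfrac12|\nabla\tau|^2\bigr)\Div X\Bigr)dx .
\]
For infinitesimal rigid motions $X$ the right hand side vanishes, so $p$ is balanced. For $X=x$ we find $\int_{\dO}p\;x\cdot n\,dA=5\int_\Omega\tau$. By Lemma \ref{lem:inv}, $|\Omega|\mean s=-5\int_\Omega\tau$.

Weinberger's function $|\nabla\tau|^2+\frac23\tau$ equals $p$ on $\dO$ and has Laplacian $2|\nabla^2\tau+\frac13I|^2$. By \eqref{eq:green},
\[
|\Omega|\,\mean p=\frac53\int_\Omega\tau\,dx+2\int_\Omega\tau\,\bigl|\nabla^2\tau+\tfrac13I\bigr|^2dx .
\]
The estimate now follows from $\mean{\sigma_v}\ge\frac12\mean{s+3p}$. If its right hand side vanishes, then $\tau=\tau_0-|x-x_0|^2/6$ for some $\tau_0$ and $x_0$, and $\Omega$ is a ball.
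\end{proof}

\section{Optimal Shapes and Optimal Reliability}\label{sec:opt}

We can now state the result announced in \eqref{eq:intro}.

\begin{thm}[The Threshold $\nu=1/3$]\label{thm:main}
Let $\nu\in(0,\frac12)$ and $w,V>0$. Over all rotors of volume $V$ and all ambient temperatures,
\[
\inf\ \frac{\max_{\dO}\sigma_v}{\En(\Omega)}=\frac{(1-3\nu)_+}{2(1-\nu)} .
\]
The infimum is attained if and only if $\nu>1/3$. In particular, a rotor with failure probability zero exists if and only if $\nu>1/3$.
\end{thm}

\begin{proof}
If $(u,\vartheta)$ is a state on $\Omega$, then $\bigl(\ell^3u(\cdot/\ell),\ell^2\vartheta(\cdot/\ell)\bigr)$ is a state on $\ell\Omega$ with the same $w$. Both the stress and $\En$ are multiplied by $\ell^2$, so the volume constraint does not affect the quotient. For $\nu>1/3$, apply Proposition \ref{prop:ell}. For $\nu\le1/3$, the quotient is always strictly larger than $c_\nu\ge0$ by Proposition \ref{prop:lower}, and it approaches $c_\nu$ by Proposition \ref{prop:sharp}.
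\end{proof}

In the optimal reliability problem of \cite{BG}, the ambient temperature is fixed and only the shape varies. Above the threshold we obtain instances that can be solved without any compactness assumption.

\begin{cor}[Explicit Solution of the Optimal Reliability Problem]
Let $\nu>1/3$, and let $\Omega^*$ and $T^*$ be given by \eqref{eq:spheroid}, with $|\Omega^*|=V$. Let $T_e$ be any $C^{1,\alpha}$ ambient field on $\R^3$ that equals $T^*+(k/\eta)\partial_nT^*$ on $\partial\Omega^*$. Then $\Omega^*$ minimizes $\J$, with value $0$, among all rotors of volume $V$. No minimizer has a cavity, and every axially symmetric minimizer is a translate of $\Omega^*$.
\end{cor}

\begin{proof}
By \eqref{eq:Te} and Proposition \ref{prop:ell}, $\J=0$ on $\Omega^*$. So every minimizer is fatigue-free, and Lemma \ref{lem:cavity} and Theorem \ref{thm:rigid}(ii) apply.
\end{proof}

Below the threshold the failure probability can be bounded from below. Let $\Lambda_*$ be the greatest convex minorant of $\Lambda$ on $[0,\infty)$. It is nonnegative and vanishes at $0$, so it is nondecreasing. It is positive on $(0,\infty)$ whenever $\Lambda$ grows at least linearly at infinity. For a Basquin law $\Lambda(y)=Cy^{m/|b|}$ with $m\ge|b|$, we simply have $\Lambda_*=\Lambda$.

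\begin{cor}[Unavoidable Risk of Failure]
Let $\nu<1/3$ and $T_e\ge T_-$. Then every rotor satisfies
\[
\J\ \ge\ e^{mQ(T_--T_0)}\,\frac{|\Omega|}{G}\,\Lambda_*\bigl(c_\nu\En(\Omega)\bigr),\qquad G=\max_{\dO}|\nabla\tau| .
\]
If $\Omega$ is convex, $G$ may be replaced by $R_\Omega=(3|\Omega|/4\pi)^{1/3}$. The bound then depends on the shape only through its volume and its kinetic energy.
\end{cor}

\begin{proof}
The minimum of $T$ is attained at a boundary point, where $\partial_nT\le0$ and hence $T\ge T_e$. So $T\ge T_-$. By Jensen's inequality and Proposition \ref{prop:lower},
\[
\int_{\dO}\Lambda(\sigma_v)\,dA\ge\frac{|\Omega|}G\,\mean{\Lambda_*(\sigma_v)}\ge\frac{|\Omega|}G\,\Lambda_*\bigl(c_\nu\En(\Omega)\bigr).
\]
For the last claim, note that $\tau(x)\le\int_\Omega(4\pi|x-y|)^{-1}dy\le R_\Omega^2/2$. Let $\Omega$ be convex, and let $d$ be the distance to the tangent plane at a boundary point. The maximum principle on $\Omega\cap\{d<R_\Omega\}$ gives $\tau\le R_\Omega d-d^2/2$. Thus $|\nabla\tau|\le R_\Omega$ at that point.
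\end{proof}

\section{Summary and Outlook}\label{sec:outlook}

A steady temperature field can redistribute the surface stress of a component, but it cannot change the average $\mean{\tr\sigma}$. For rotors with $\nu\le1/3$ this average is positive for every shape, and it yields the sharp lower bound for the peak surface stress. For $\nu>1/3$ suitable ellipsoids can be relieved of all surface stress. Under pressure loads, only the ball can always be relieved of surface shear.

These results also show a limit of the model. The centre of the spheroid \eqref{eq:spheroid} carries the von Mises stress $wa_1^2/2$, while $\J=0$ at every speed if the heating is adjusted to it. When shape and heating are optimized together, the surface functional \eqref{eq:J} should therefore be supplemented by a volume term, as the general framework of \cite{BG} allows.

Two questions remain open. First, we have not shown that every fatigue-free rotor is an ellipsoid. By Theorem \ref{thm:rigid}, any other example has neither axial symmetry nor a quadratic temperature. Second, the admissible shapes of \cite{BG} have an inner boundary. Lemma \ref{lem:cavity} shows that none of them is fatigue-free as a free rotor. If the inner boundary is clamped, reaction forces enter Lemma \ref{lem:inv}, and we do not know whether a threshold persists.

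\appendix
\section{Appendix}

\begin{lem}[Saint-Venant Compatibility, \cite{Gu}]\label{lem:SV}
For a smooth symmetric matrix field $e$ in three dimensions, let $\mathcal R(e)=\Delta e+\nabla^2\tr e-2\sym\nabla\Div e$. Then $\mathcal R(e(u))=0$ for every smooth $u$. Conversely, if $\mathcal R(e)=0$ on $\R^3$, then $e=e(u)$ for a smooth $u$, which is a polynomial if $e$ is.
\end{lem}

In three dimensions, $\mathcal R(e)=0$ is equivalent to the more familiar condition $\operatorname{curl}\operatorname{curl}e=0$.

\begin{lem}[Uniform Estimate for the Traction Problem]\label{lem:local}
Consider a family of smooth bounded domains that is uniformly $C^4$ in the following sense. There are $\delta,K>0$ such that, in suitable Cartesian coordinates centred at any boundary point, the part of $\Omega$ in $\{y_1^2+y_2^2<\delta^2,\ |y_3|<\delta\}$ is given by $y_3>\varphi(y_1,y_2)$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\|\varphi\|_{C^4}\le K$.

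Let $v$ and the symmetric matrix field $Z$ be smooth on $\cO$, and suppose that $\CC e(v)-Z$ has zero divergence in $\Omega$ and zero traction on $\dO$. Then
\[
\|e(v)\|_{L^\infty(\Omega)}\le C\bigl(\|Z\|_{L^2(\Omega)}+\|Z\|_{C^2(\cO)}\bigr),\qquad C=C(\delta,K,\lambda,\mu).
\]
\end{lem}

\begin{proof}
Testing with $v$ gives $\int_\Omega\CC e(v):e(v)=\int_\Omega Z:e(v)$. Hence $\|e(v)\|_{L^2(\Omega)}\le(2\mu)^{-1}\|Z\|_{L^2(\Omega)}$.

Every point of $\Omega$ lies in the inner half $U'$ of a patch $U$ whose size depends only on $\delta$ and $K$. Here $U$ is an interior ball or the part of $\Omega$ in a small boundary cylinder. It is star-shaped with respect to a ball of fixed radius, so Korn's inequality holds on $U$ with a uniform constant \cite{KO}. After subtracting an infinitesimal rigid motion, $\|v\|_{H^1(U)}\le C\|e(v)\|_{L^2(U)}$.

The local regularity estimate for the traction problem (\cite{ADN}, \cite[Theorems 4.16 and 4.18]{Mc}) states that
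\[
\|v\|_{H^3(U')}\le C\bigl(\|v\|_{H^1(U)}+\|\Div Z\|_{H^1(U)}+\|Zn\|_{H^{3/2}(\partial U\cap\dO)}\bigr).
\]
Its constant depends only on $\lambda$, $\mu$, the size of the patch and $K$. The last two terms are bounded by $C\|Z\|_{C^2(\cO)}$, and $H^3(U')$ embeds into $C^1(\overline{U'})$ with a uniform constant.
\end{proof}

\end{document}
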